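# Marginal Moment Alignment Has No Bad Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

The Central Moment Discrepancy (CMD) adapts a neural network to a new domain by matching the moments of each hidden node. It was designed in the hope that even a sub-optimal outcome of training leaves the activation distributions similar. This property is shown to fail for the published weights and to hold once the weights are damped by a universal constant. Every local minimum of the damped CMD, as a function of the target activations, is within a factor of three of the global minimum, for every number of moments, layer width and sample size. For samples of equal size, every local minimum aligns the moments exactly, and so does gradient descent on a smoothed version, from every initialization without ties. Local search attains the guarantee, up to any additive error, in polynomially many steps. The restriction to marginal moments is essential. In four or more dimensions, every continuous objective that matches all cross-moments up to an order $k\ge4$ has spurious local minima. In two or more dimensions, so does the Maximum Mean Discrepancy of every smooth non-degenerate kernel.

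## 1. Introduction

In *unsupervised domain adaptation*, a classifier is learned from labeled source data and unlabeled target data. A common approach adds to the source loss a distance between the hidden activations of the two domains. Zellinger et al. [1, 2] proposed the CMD for this purpose. It is a weighted sum of differences of central moments, and their implementation uses only the marginal moments of the individual nodes.

Two robustness goals are formulated in [1]. First, the activation distributions should be similar even if training ends in a sub-optimal solution. Second, the outcome should depend little on the hyper-parameters. The existing theory describes what follows *once* the moments are close. It does not say whether a descent method brings them close. This is a non-convex question. Activations tend to form clusters, and a cluster that holds the wrong number of examples need not be repairable by small displacements.

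We answer this question. Our contributions are the following:

- The CMD with the default parameters of [1] has spurious strict local minima for arbitrarily large samples.
- If the weights decrease by a factor of ten per order, every local minimum is within a factor of three of the global minimum. Neither constant depends on the number of moments, the width or the sample sizes. We also give a polynomial bound for local search.
- Gradient descent on the activations converges globally. This yields a target error bound under unknown monotone distortions of the hidden nodes.
- No such theorem holds with cross-moments, whatever the objective, or for smooth kernels, whatever the bandwidth.

The restriction to marginal moments, introduced in [1] to save computation, is therefore what makes the first robustness goal attainable. Our positive results treat the target activations as free variables. They transfer to network parameters when the layer is over-parametrized.

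Section 2 discusses related work and Section 3 describes the problem. Section 4 states the main theorem and Section 5 applies it to domain adaptation. Section 6 treats cross-moments and kernels. Section 7 contains the proofs and Section 8 concludes.

## 2. Related Work

Three lines of research are close to ours.

The first bounds distances between distributions by differences of moments. This has been done for characteristic functions [1], for the $L^1$-distance of smooth high-entropy densities [3], and for Wasserstein distances in high dimension [4]. These results take aligned moments as their hypothesis. We prove that optimization delivers this hypothesis for marginal moments.

The second studies the minimization of the Maximum Mean Discrepancy (MMD) [5]. For smooth kernels, global convergence is known under conditions along the trajectory [6, 7], and benign landscapes are known for certain Gaussian models [8]. Logarajah, Knoblauch and Sharrock [9] use zero counting to show that local minima of an over-parametrized *weighted* MMD have small loss. In our problem all examples have the same fixed weight, so mass cannot be exchanged between clusters. Kernels of limited smoothness are treated in [10]. Becker et al. [11] find bad equilibria of adversarial training when the data points are far apart relative to the bandwidth. Our counterexamples occur at every bandwidth.

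The third concerns power sums on the line. Arnold [12] and Kostov [13] described the extrema of one power sum when all lower ones are fixed; see also [14]. Katsevich and Bandeira [15] classified the critical points that arise when moments are matched one at a time. These are the closest predecessors of our main theorem. They concern the limit of infinitely separated weights. We treat a single objective with fixed weights, uniformly in the order, and allow moments that cannot be matched.

Some of our tools are classical. Comparing sign changes with those of a difference of distribution functions belongs to the theory of the Markov moment problem [16]. Splitting coincident particles is a known way to leave saddle points [17]. The reduction of a smooth loss to moment matching at small scales appears in [15].

## 3. Problem Description of Moment Alignment

Let $Y\in[0,1]^{M\times n}$ and $X=(x_{il})\in[0,1]^{N\times n}$ hold the activations of $n$ hidden nodes on $M$ source and $N$ target examples. We call such matrices *samples*. Any other bounded range is first rescaled to $[0,1]$. Let $c_1(X)\in\mathbb R^n$ be the mean of the rows and put

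$$c_j(X)_l=\frac1N\sum_{i=1}^N\big(x_{il}-c_1(X)_l\big)^j,\qquad j\ge2 .$$

For weights $a_1,\dots,a_k>0$, the marginal CMD is

$$\mathrm{cmd}(X)=\sum_{j=1}^k\delta_j(X),\qquad \delta_j(X)=a_j\|c_j(X)-c_j(Y)\|, \tag{1}$$

with the Euclidean norm. We write $\mathrm{cmd}^*$ for its minimum over $[0,1]^{N\times n}$. For gradient methods we use the smoothed version

$$\mathrm{cmd}_\tau(X)=\sum_{j=1}^k\sqrt{\delta_j(X)^2+\tau^2},\qquad\tau>0 .$$

A *trap* of a distance $d$ is a pair of samples $X,Y$ of equal size such that $X$ is a local minimizer of $d(\cdot,Y)$ and $d(X,Y)>0$. The global minimum is then zero, so a trap rules out every approximation factor. A trap is *persistent* if $X$ is a strict local minimizer and remains one when all rows of $X$ and $Y$ are repeated any common number of times. Repetition does not change the value of the distance.

### 3.1. The Problem of Saturation Traps

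The default setting of [1] is $k=5$ and $a_1=\dots=a_5=1$.

**Proposition 1 (Saturation Trap).** *For every $n$, the CMD with the default setting has a persistent trap of value $0.21774\sqrt n$.*

In this trap all activations are $0$ or $1$. It nevertheless affects sigmoid nodes: the minimum is strict, so a continuous descent path that starts close enough to it cannot leave its neighborhood.

## 4. Properties of the Damped Metric

We call the weights *damped* if

$$a_1=1,\qquad a_{j+1}\le\rho\,a_j\quad\text{for some }\rho\le\tfrac1{10}, \tag{2}$$

and we put $K=(1+5\rho)/(1-5\rho)\le3$. Damping changes neither the zero set of the CMD nor its computational cost. We assume (2) throughout Sections 4 and 5.

**Theorem 1 (No Bad Local Minima).** *For all $k,n,M,N$ and every $Y$, each local minimizer $X$ of $\mathrm{cmd}$ on $[0,1]^{N\times n}$ satisfies*

$$\mathrm{cmd}(X)\le K\,\mathrm{cmd}^*\le 3\sqrt n/N .$$

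*In particular, if $M$ divides $N$, every local minimizer matches all $k$ moments of every node exactly.*

Damping does not allow one to treat the moments in turn. If the lower moments are held fixed, a unit change of the $j$-th moment can change the next one by an amount proportional to $j$. No fixed $\rho$ makes this negligible.

The proof instead uses the polynomial that gives the gradient of the loss at each activation. We multiply it by a rational function so that its signs become opposite to those of a difference of distribution functions. The size of this correction is controlled by the total *length* of the intervals on which the sign is changed, and not by their number.

The argument also gives a rate. An *elementary move* shifts one activation, or pushes two activations of the same node apart by equal amounts.

**Theorem 2 (Descent Bound).** *Let $0<\varepsilon\le\frac12$. If*

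$$\mathrm{cmd}(X)>K\,\mathrm{cmd}^*+k\varepsilon+16\,n\,\varepsilon\log(3/\varepsilon), \tag{3}$$

*then an elementary move inside the cube, with displacements at most $\varepsilon/2$, lowers $\mathrm{cmd}_\varepsilon$ by at least $\varepsilon^5/(12N)$. From any start $X_0$, inequality (3) therefore ceases to hold after at most $12N\varepsilon^{-5}\,\mathrm{cmd}(X_0)$ such moves.*

The move is explicit. It is found by evaluating one polynomial per node, and its derivative, at the activations.

## 5. Domain Adaptation via Damped Moment Alignment

Consider a network $h_1\circ h_0$ whose representation $h_0(\cdot\,;\theta)$ has values in $[0,1]^n$. Let $Y(\theta)$ and $X(\theta)$ be its source and target activations. The training objective of [1] is

$$J(\theta,\theta')=\mathcal L\big(Y(\theta),\theta'\big)+\lambda\,\mathrm{cmd}\big(X(\theta)\big), \tag{4}$$

where $\mathcal L$ is the source loss, $\theta'$ parametrizes $h_1$, and (1) is taken with $Y=Y(\theta)$.

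**Corollary 1.** *Let $\lambda>0$ be arbitrary and let $(\theta,\theta')$ be a local minimizer of (4). If $\theta\mapsto(Y(\theta),X(\theta))$ is continuously differentiable with surjective derivative at $\theta$, then $X(\theta)$ satisfies the conclusions of Theorem 1.*

The alignment guarantee thus depends neither on $\lambda$ nor on $k$.

For a sigmoid layer, the derivative is surjective everywhere if the $M+N$ inputs, extended by a constant coordinate, are linearly independent. The dimensions of the sentiment experiment in [1] permit this, with $4000$ inputs and $5000$ features. Each move of Theorem 2 can then be realized by the weights of the layer without changing the source loss.

We next consider gradient descent directly on the activations. To keep them bounded, write $X=\sigma(U)$ entry-wise, with $\sigma(u)=(1+\sin u)/2$, and iterate

$$U_{t+1}=U_t-\alpha\,\nabla_U\,\mathrm{cmd}_\tau\big(\sigma(U_t)\big). \tag{5}$$

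**Theorem 3 (Global Convergence).** *Fix $\tau>0$. For every sufficiently small $\alpha>0$ the following holds. Let $U_0\in(-\frac\pi2,\frac\pi2)^{N\times n}$ have distinct entries within each column. Then (5) preserves the order within each column, and $\sigma(U_t)$ converges to a sample $X_\infty$ with*

$$\mathrm{cmd}(X_\infty)\le K\,\mathrm{cmd}^*+k\tau .$$

*If $\mathrm{cmd}^*=0$, then $\mathrm{cmd}(X_\infty)=0$, whatever the value of $\tau$.*

Ties must be excluded, since equal entries of a column receive equal updates.

Because the ranks are preserved, the dependence between the nodes is preserved too. This gives a setting in which marginal moments control the target error, however strongly the nodes depend on each other.

**Corollary 2 (Target Error Bound).** *Let the source and target examples be independent draws from one distribution of activations in $[0,1]^n$ and labels in $[0,1]$, with continuous activation marginals. Let $M$ divide $N$. Suppose that target node $l$ is observed only through an unknown strictly increasing map $\psi_l:[0,1]\to(0,1)$, and run (5) from the observed activations. Let $h_1$ be a fixed classifier with*

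$$|h_1(x)-h_1(x')|\le\sum_lL_l|x_l-x_l'|$$

*and with expected absolute source error $\epsilon_S$. Then its mean absolute error $\hat\epsilon_T$ on the aligned target sample satisfies*

$$\mathbb E\,\hat\epsilon_T\le\epsilon_S+\Big(\sum_lL_l\Big)\Big(\frac{\pi}{2(k+1)}+\frac1{\sqrt{2M}}\Big).$$

## 6. The Problem of Cross-Moments

The full CMD of [1] is obtained from (1) by letting $c_j$ contain all central moments of total degree $j$. It distinguishes more distributions than the marginal version. The next theorem shows that it cannot have the property of Theorem 1, and that neither reweighting nor a different formula helps.

**Theorem 4 (Unavoidable Traps).** *In (i) and (ii), assume $n\ge4$ and $k\ge4$, or $n\ge2$ and $k\ge8$.*

*(i) Let $d(X,Y)\ge0$ be any continuous function of the moments of $X$ and $Y$ of total degree at most $k$ that vanishes exactly when these moments agree. Then $d$ has a trap.*

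*(ii) For all positive weights, the full CMD has a persistent trap.*

*(iii) Let $n\ge2$ and let $\kappa$ be a smooth positive definite kernel. Suppose that the matrix*

$$\big(\partial_x^\alpha\partial_y^\beta\kappa(x_0,x_0)\big)_{1\le|\alpha|,|\beta|\le8}$$

*is invertible at some $x_0\in(0,1)^n$. Then the MMD of $\kappa$ has a persistent trap.*

*All these traps lie in the interior of the cube.*

The condition in (iii) holds for every smooth translation-invariant kernel with a spectral density $\varphi$, because the quadratic form of the matrix is

$$\int\Big|\sum_\alpha v_\alpha(i\omega)^\alpha\Big|^2\varphi(\omega)\,d\omega .$$

This includes Gaussian kernels of every bandwidth and the sums of Gaussian kernels used in [18].

## 7. Proof details

Given a sample $X$ with mean $m=c_1(X)$ and vectors $s_1,\dots,s_k\in\mathbb R^n$, put

$$\ell=\sum_ja_j\langle s_j,c_j(\cdot)\rangle$$

and

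$$g_l(u)=a_1s_{1l}-\sum_{j=3}^kj\,a_js_{jl}\,c_{j-1}(X)_l+\sum_{j=2}^kj\,a_js_{jl}\,(u-m_l)^{j-1}. \tag{6}$$

Differentiation gives $\partial\ell/\partial x_{il}=g_l(x_{il})/N$ at $X$.

Write $\Delta_j=c_j(X)-c_j(Y)$. We call $s=(s_1,\dots,s_k)$ *$\tau$-dual* to $X$ in the following cases:

- $\tau>0$ and $s_j=a_j\Delta_j/\sqrt{\delta_j^2+\tau^2}$ for all $j$;
- $\tau=0$, $\|s_j\|\le1$ and $\langle s_j,\Delta_j\rangle=\|\Delta_j\|$ for all $j$.

For $\tau>0$, the gradient of $\mathrm{cmd}_\tau$ at $X$ is that of $\ell$. The same holds for $\mathrm{cmd}$ if no $\Delta_j$ vanishes.

### 7.1. An Example of a Saturation Trap

Let $M=N=10$. Let $X$ have one row of ones and $Y$ two rows of ones, all other rows being zero. In every node the moments are:

| | $c_1$ | $c_2$ | $c_3$ | $c_4$ | $c_5$ |
|---|---|---|---|---|---|
| $X$ | 0.1 | 0.09 | 0.072 | 0.0657 | 0.05904 |
| $Y$ | 0.2 | 0.16 | 0.096 | 0.0832 | 0.06528 |

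Hence $\mathrm{cmd}(X)=0.21774\sqrt n$ and $s_{jl}=-1/\sqrt n$. From (6),

$$\sqrt n\,g_l(0)=-1+0.8865+0.1735=0.06>0,$$

$$\sqrt n\,g_l(1)=-1+0.8865-10.4265=-10.54<0 .$$

Every feasible direction therefore increases the CMD to first order. Repeating the rows does not change $g_l$. This proves Proposition 1. ∎

### 7.2. Correcting the Signs of a Polynomial

Let $0<\varepsilon\le\frac12$. We call points $x_1,\dots,x_N\in[0,1]$ *$\varepsilon$-stable* for a polynomial $g$ if the following two conditions hold.

- **(S1)** $g(x_i)\le\varepsilon^2$ whenever $x_i\ge\varepsilon$, and $g(x_i)\ge-\varepsilon^2$ whenever $x_i\le1-\varepsilon$.
- **(S2)** $g'(x_i)\ge-\varepsilon$ whenever $i\ne i'$ and $\varepsilon\le x_i\le x_{i'}\le\min(x_i+\varepsilon,1-\varepsilon)$.

**Lemma 1.** *Let $m\in[0,1]$ and $g(u)=\sum_{j=1}^k\gamma_j(u-m)^{j-1}$, with $\sum_jj|\gamma_j|\le2$ and $|g'|,|g''|\le1$ on $[0,1]$. Let $x_1,\dots,x_N$ be $\varepsilon$-stable for $g$. For arbitrary $x_1^*,\dots,x_N^*\in[0,1]$, put*

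$$f(u)=\tfrac1N\big(\#\{i:x_i^*\le u\}-\#\{i:x_i\le u\}\big),\qquad\Lambda_j=\int_0^1f(u)(u-m)^{j-1}\,du .$$

*Then there are numbers $\mu_0=1$ and $\mu_1,\mu_2,\ldots\in[-1,1]$ such that*

$$\sum_{1\le j\le i\le k}\mu_{i-j}\,\gamma_i\,\Lambda_j\le8\varepsilon\log(3/\varepsilon). \tag{7}$$

**Proof.** *Step 1: the intervals to be corrected.* Let $E_+$ and $E_-$ be the interiors of

$$\{u\in(\varepsilon,1):f(u)>0,\ g(u)>\varepsilon^2\}\quad\text{and}\quad\{u\in(0,1-\varepsilon):f(u)<0,\ g(u)<-\varepsilon^2\}.$$

They are disjoint finite unions of open intervals.

Let $z_+$ be the right end of a component of $E_+$. We claim that $g(z_+)=\varepsilon^2$. Otherwise $g(z_+)>\varepsilon^2$. Since $f$ is a right-continuous step function with $f(1)=0$, this forces $f(z_+-)>0\ge f(z_+)$. So $z_+=x_i$ for some $i$, with $x_i>\varepsilon$, which contradicts (S1).

In the same way, using $f(0-)=0$, the left end $z_-$ of each component of $E_-$ satisfies $g(z_-)=-\varepsilon^2$.

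*Step 2: $|z_+-z_-|\ge\varepsilon$ for all such ends.* The two points differ, because $g$ takes different values there. Suppose that their distance is below $\varepsilon$.

If $z_-<z_+$, note that $g<-\varepsilon^2$ immediately to the right of $z_-$, so $g'(z_-)\le0$. Then $|g''|\le1$ gives $g(z_+)<-\varepsilon^2+\varepsilon^2/2$, a contradiction.

If $z_+<z_-$, then $f(z_+-)\ge1/N$ and $f(z_-)\le-1/N$. Hence at least two of the $x_i$ lie in $[z_+,z_-]\subset(\varepsilon,1-\varepsilon)$. By the mean value theorem, $g'<-2\varepsilon$ somewhere in this interval, and therefore $g'<-\varepsilon$ throughout it. This contradicts (S2).

*Step 3: the multiplier.* With products over the components $(p,q)$, define

$$R_+(u)=\prod_{E_+}\frac{u-p}{u-q},\qquad R_-(u)=\prod_{E_-}\frac{u-q}{u-p},\qquad R=R_+R_- .$$

Apart from finitely many points, $R$ is negative on $E_+\cup E_-$ and positive elsewhere.

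Since the components are disjoint, the residues of $R_+$ are non-negative and sum to $|E_+|$. Those of $R_-$ are non-positive and sum to $-|E_-|$. By Step 2, $|R_\mp|\le1+|E_\mp|/\varepsilon$ at each pole of $R_\pm$. Therefore

$$R(u)=1+\sum_z\frac{b_z}{u-z},\qquad\sum_z|b_z|\le|E_+|+|E_-|+\frac{2|E_+||E_-|}{\varepsilon}\le1+\frac1{2\varepsilon}\le\frac1\varepsilon, \tag{8}$$

where $z$ runs over the ends $z_\pm$.

Expand $R(u)=\sum_{r\ge0}\mu_r(u-m)^{-r}$ at infinity. With $\chi=1_{E_+}-1_{E_-}$ we have

$$\log R(u)=\int_0^1\frac{\chi(v)}{u-v}\,dv=\sum_{r\ge1}(u-m)^{-r}\int_0^1\chi(v)(v-m)^{r-1}\,dv .$$

The last integral has modulus at most $(m^r+(1-m)^r)/r\le1/r$. Comparing coefficients with $\exp(\sum_{r\ge1}w^r/r)=\sum_{r\ge0}w^r$ gives $|\mu_r|\le1$.

*Step 4: conclusion.* Define the linear operator

$$T\phi(u)=\phi(u)+\sum_zb_z\frac{\phi(u)-\phi(z)}{u-z}.$$

Since $\mu_r=\sum_zb_z(z-m)^{r-1}$ for $r\ge1$, it maps $(u-m)^{i-1}$ to $\sum_{j=1}^{i}\mu_{i-j}(u-m)^{j-1}$. So the left side of (7) equals $\int_0^1f\,Tg$, and $|Tg|\le\sum_i i|\gamma_i|\le2$ on $[0,1]$.

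Write $g=g_0+\psi$, where $\psi$ is $g$ clipped to $[-\varepsilon^2,\varepsilon^2]$. By Step 1, $g_0$ vanishes at every $z$, so $Tg_0=Rg_0$. On $[\varepsilon,1-\varepsilon]$, apart from finitely many points, $fg_0>0$ holds exactly on $E_+\cup E_-$. Hence $f\,Tg_0\le0$ almost everywhere on this interval.

The function $\psi$ is $1$-Lipschitz and bounded by $\varepsilon^2$. By (8),

$$\int_0^1|T\psi|\le\varepsilon^2+\frac1\varepsilon\int_{-1}^1\min\Big(1,\frac{2\varepsilon^2}{|v|}\Big)dv=\varepsilon^2+4\varepsilon\Big(1+\log\frac1{2\varepsilon^2}\Big).$$

Since $|f|\le1$, the two boundary intervals contribute at most $4\varepsilon$ to $\int f\,Tg$. The total is at most $6\varepsilon+8\varepsilon\log(1/\varepsilon)\le8\varepsilon\log(3/\varepsilon)$. ∎

### 7.3. From Stability to Near-Optimality

In Sections 7.3 to 7.6 the weights are damped. If all $\|s_j\|\le1$, the polynomials (6), expanded about $m_l$, satisfy on $[0,1]$

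$$\sum_jj|\gamma_j|\le\sum_{j\ge1}j^2\rho^{j-1}+\sum_{j\ge3}j\rho^{j-1}<2,\quad|g_l'|\le\frac{2\rho}{(1-\rho)^3}<0.28,\quad|g_l''|\le\frac{6\rho^2}{(1-\rho)^4}<0.1 . \tag{9}$$

**Lemma 2.** *Let $s$ be $\tau$-dual to $X$, where $\tau\ge0$, and put $V=\sum_j\|s_j\|\,\delta_j(X)$. If column $l$ of $X$ is $\varepsilon$-stable for $g_l$ for every $l$, then*

$$V\le K\,\mathrm{cmd}^*+16\,n\,\varepsilon\log(3/\varepsilon).$$

*Moreover, $\mathrm{cmd}(X)\le V+k\tau$, and $V=0$ implies $\mathrm{cmd}(X)=0$.*

**Proof.** For $\tau=0$ we have $V=\mathrm{cmd}(X)$. For $\tau>0$ we have $\|s_j\|\delta_j=\delta_j^2/\sqrt{\delta_j^2+\tau^2}\ge\delta_j-\tau$. This proves the last sentence.

Let $X^*$ be a global minimizer and put $D_j=c_j(X)-c_j(X^*)$. Fix a node and suppress its index. Integration by parts gives

$$j\Lambda_j=\frac1N\sum_i\big((x_i-m)^j-(x_i^*-m)^j\big).$$

Hence $\Lambda_1=D_1$ and $j\Lambda_j=D_j-e_j$ for $j\ge2$, where

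$$e_j=\frac1N\sum_i(x_i^*-m)^j-c_j(X^*).$$

Here $e_2=D_1^2\le|D_1|$, and $|e_j|\le j|D_1|$ by the mean value theorem. In particular, $|\Lambda_j|\le|D_j|/j+|D_1|$ for $j\ge2$. Inserting the coefficients of (6), we find

$$\sum_j\gamma_j\Lambda_j=\sum_ja_js_jD_j-a_2s_2e_2-\sum_{j\ge3}a_js_j\big(e_j+j\,c_{j-1}(X)D_1\big).$$

Lemma 1 now yields

$$\sum_ja_js_jD_j\le8\varepsilon\log(3/\varepsilon)+\sum_{i>j}C_{ij}\,a_i|s_i||D_j| . \tag{10}$$

The constants are $C_{21}=1+2=3$, $C_{i1}=2i+i+i(i-2)=i(i+1)$ for $i\ge3$, and $C_{ij}=i/j$ for $j\ge2$.

By (2), $C_{ij}a_i\le\theta_{i-j}a_j$ with $\theta_1=3\rho$ and $\theta_r=(r+1)(r+2)\rho^r$ for $r\ge2$. Moreover,

$$\sum_{r\ge1}\theta_r=\frac2{(1-\rho)^3}-2-3\rho\le5\rho ,$$

because the sum divided by $\rho$ is increasing and is below $4.5$ at $\rho=1/10$. Summing (10) over the nodes and using the Cauchy–Schwarz inequality gives

$$\sum_ja_j\langle s_j,D_j\rangle\le8n\varepsilon\log(3/\varepsilon)+\sum_{r\ge1}\theta_r\sum_{j\le k-r}\|s_{j+r}\|\big(\delta_j(X)+\delta_j(X^*)\big).$$

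The left side is at least $V-\mathrm{cmd}^*$.

On the right side, $\sum_j\|s_{j+r}\|\delta_j(X)\le V$. For $\tau=0$ this is immediate. For $\tau>0$ it follows from the rearrangement inequality, since $\|s_j\|$ is the same increasing function of $\delta_j(X)$ for all $j$. Thus

$$(1-5\rho)V\le(1+5\rho)\,\mathrm{cmd}^*+8n\varepsilon\log(3/\varepsilon),$$

and $1-5\rho\ge\frac12$ finishes the proof. ∎

Two of our theorems use the following exact conditions.

- **(E1)** $g_l(x_{il})\le0$ if $x_{il}>0$, and $g_l(x_{il})\ge0$ if $x_{il}<1$.
- **(E2)** $g_l'(u)\ge0$ if $u\in(0,1)$ occurs at least twice in column $l$.

They imply $\varepsilon$-stability for every $\varepsilon$ smaller than all non-zero gaps between entries. Letting $\varepsilon\to0$ in Lemma 2, we obtain

$$\text{(E1) and (E2)}\quad\Longrightarrow\quad V\le K\,\mathrm{cmd}^* . \tag{11}$$

### 7.4. Proof of Theorem 1 and Corollary 1

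Let $X$ be a local minimizer and write $c=(c_1,\dots,c_k)$. Consider the following finitely many vectors $w=(w_1,\dots,w_k)$ in moment space:

- $\partial c/\partial x_{il}$ for each $x_{il}<1$;
- $-\partial c/\partial x_{il}$ for each $x_{il}>0$;
- for each value $u\in(0,1)$ repeated in column $l$, the vector with $w_{jl}=j(j-1)(u-m_l)^{j-2}/N$ for $j\ge2$ and all other entries zero.

Let $W$ be their convex hull. Every $w\in W$ is realized by a feasible path. If a vector of the first two kinds has coefficient $\beta$, shift its entry by $t\beta$ in the corresponding direction. If a vector of the third kind has coefficient $\beta$, additionally shift two of the tied entries by $+\sqrt{t\beta}$ and $-\sqrt{t\beta}$. The terms of order $\sqrt t$ cancel, so

$$c(X(t))=c(X)+tw+O(t^{3/2}).$$

Let $S$ be the compact convex set of $0$-dual vectors. The directional derivative of the sum of norms in (1) in direction $w$ is $\max_{s\in S}\sum_ja_j\langle s_j,w_j\rangle$. By local minimality it is non-negative on $W$.

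The minimax theorem gives a single $s\in S$ with $\sum_ja_j\langle s_j,w_j\rangle\ge0$ for all $w\in W$. For the listed vectors, these inequalities are (E1) and (E2). By (11), $\mathrm{cmd}(X)\le K\,\mathrm{cmd}^*$.

If $M$ divides $N$, repeating the rows of $Y$ shows that $\mathrm{cmd}^*=0$. In general, take in each node the quantiles of $Y$ at the levels $(i-\frac12)/N$. The two distribution functions differ by at most $1/(2N)$, so the columns can be coupled with mean distance at most $1/(2N)$. Their means then differ by at most $1/(2N)$ and their $j$-th central moments by at most $j/N$. Hence

$$\mathrm{cmd}^*\le\frac{\sqrt n}N\Big(\frac12+\sum_{j\ge2}j\rho^{j-1}\Big)\le\frac{\sqrt n}N .$$

For Corollary 1, a submersion is an open map. Every $X'$ near $X(\theta)$ is therefore produced by parameters near $\theta$ that leave $Y(\theta)$ unchanged, and with it the source loss. Thus $X(\theta)$ is a local minimizer of (1). ∎

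### 7.5. Proof of Theorem 2

Let $s$ be $\varepsilon$-dual to $X$. By (3) and Lemma 2, some column violates (S1) or (S2). We suppress its index.

The function $v\mapsto\sqrt{a_j^2\|v\|^2+\varepsilon^2}$ has Hessian at most $a_j^2/\varepsilon$. For every sample $X'$, therefore,

$$\mathrm{cmd}_\varepsilon(X')-\mathrm{cmd}_\varepsilon(X)\le\ell(X')-\ell(X)+\frac1{2\varepsilon}\sum_ja_j^2\|c_j(X')-c_j(X)\|^2 . \tag{12}$$

Suppose that (S1) fails at $x_i$. Shift this entry by $\eta=-\operatorname{sign}(g(x_i))\,\varepsilon^3/6$, which is feasible. On the cube, $|\partial c_j/\partial x_i|\le2j/N$ and $|\partial^2c_j/\partial x_i^2|\le j(j-1)/N$. The right side of (12) is thus at most

$$\frac{\eta\,g(x_i)}N+\frac{\eta^2}{2N}\sum_ja_jj(j-1)+\frac{2\eta^2}{\varepsilon N}\sum_ja_j^2j^2\le-\frac{\varepsilon^5}{6N}+\frac{3\eta^2}{\varepsilon N}=-\frac{\varepsilon^5}{12N}.$$

Suppose that (S2) fails at $x_i\le x_{i'}$. Replace these entries by $x_i-\varepsilon/2$ and $x_{i'}+\varepsilon/2$. This is feasible and keeps the mean fixed. Put

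$$A=\int_0^{\varepsilon/2}(x_{i'}-x_i+2v)\,dv\in\big[\varepsilon^2/4,\ 3\varepsilon^2/4\big].$$

By (9), $g'\le-0.85\,\varepsilon$ between the two new entries. Hence

$$\ell(X')-\ell(X)=\frac1N\int_0^{\varepsilon/2}\big(g(x_{i'}+v)-g(x_i-v)\big)\,dv\le-\frac{0.85\,\varepsilon A}N .$$

The same computation shows that $c_j$ changes by at most $j(j-1)A/N$. Since $\sum_ja_j^2j^2(j-1)^2<0.05$, the last term of (12) is at most $0.02\,\varepsilon A/N$. The decrease is therefore at least $\varepsilon^3/(5N)\ge\varepsilon^5/(12N)$.

The bound on the number of moves follows from $k\varepsilon\le\mathrm{cmd}_\varepsilon\le\mathrm{cmd}+k\varepsilon$. ∎

### 7.6. Proof of Theorem 3 and Corollary 2

Let $g_{t,l}$ be the polynomial (6) for $\sigma(U_t)$ and its $\tau$-dual vector. Step (5) applies to every entry of column $l$ the same map

$$G_{t,l}(u)=u-\frac\alpha N\,g_{t,l}(\sigma(u))\,\sigma'(u).$$

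Its derivative is

$$G_{t,l}'=1-\frac\alpha N\big(g_{t,l}'(\sigma)\,\sigma'^2+g_{t,l}(\sigma)\,\sigma''\big). \tag{13}$$

By (9), $G_{t,l}$ is strictly increasing if $\alpha\le N/2$. It fixes $\pm\pi/2$. So the entries of each column remain distinct, keep their order and stay in $(-\frac\pi2,\frac\pi2)$.

The objective is analytic and periodic in $U$, so its gradient is Lipschitz. For small $\alpha$, each step lowers the objective by at least $\frac12\|\nabla\|\,\|U_{t+1}-U_t\|$, where $\nabla$ is the current gradient. A bounded gradient sequence of an analytic function with this descent property converges [19, Theorem 3.2]. Its limit $U_\infty$ is a critical point.

Let $g_l$ and $G_l$ be the corresponding limits. Then $G_{t,l}\to G_l$ in $C^1$, and $g_l(x_{il})=0$ for each entry of $X_\infty$ in $(0,1)$.

If two distinct orbits of the maps $G_{t,l}$ converge to the same point $u$, then $G_l'(u)\le1$. Otherwise their positive distance would grow at every late step. We apply this in two cases, using (13).

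- Two entries with a common limit $x\in(0,1)$ give $g_l'(x)\ge0$.
- An entry that tends to $-\pi/2$, together with the constant orbit $-\pi/2$, gives $g_l(0)\ge0$, since $\sigma'=0$ and $\sigma''=\frac12$ there. Likewise, an entry that tends to $\pi/2$ gives $g_l(1)\le0$.

So (E1) and (E2) hold. Now (11) and the last sentence of Lemma 2 prove Theorem 3.

For Corollary 2, let $X^\circ$ be the undistorted target activations. Almost surely there are no ties. By Theorem 3, each column of $X_\infty$ has the first $k$ moments of the corresponding column of $Y$.

Jackson's theorem [20, Chapter 4] states that a $1$-Lipschitz function on $[0,1]$ is uniformly within $\pi/(4(k+1))$ of a polynomial of degree at most $k$. The Wasserstein-1 distance between these two columns is therefore at most $\pi/(2(k+1))$.

The Wasserstein-1 distance between corresponding columns of $Y$ and $X^\circ$ is the $L^1$-distance of their distribution functions. Its expectation is at most $\frac12\sqrt{1/M+1/N}\le1/\sqrt{2M}$.

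Finally, the columns of $X_\infty$ and $X^\circ$ are ordered alike, so their Wasserstein-1 distance is exactly $\frac1N\sum_i|(X_\infty)_{il}-x^\circ_{il}|$. The expected error of $h_1$ on $X^\circ$ is $\epsilon_S$. The triangle inequality and the Lipschitz condition give the claim. ∎

### 7.7. Proof of Theorem 4

In this section, moments include all cross-moments. We write $\mu_Z$ for the uniform distribution on a finite set $Z$. A local minimizer is *non-degenerate* if the Hessian there is positive definite.

**Lemma 3.** *Let $n\ge4$ and $k\ge4$, or $n\ge2$ and $k\ge8$. There exist*

- *a polynomial $P$ on $\mathbb R^n$ of degree at most $k$,*
- *a finite set $Z$ of non-degenerate local minimizers of $P$, and*
- *a probability measure $\nu_0$ with finite support $\Sigma$,*

*such that $\nu_0$ and $\mu_Z$ have the same moments up to order $k$, and no non-zero polynomial of degree at most $k$ vanishes on $\Sigma$.*

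**Proof.** Put $d=\lfloor k/2\rfloor$, $q(u)=(u-1)\cdots(u-d)$ and $\Gamma=\{1,\dots,d\}^n$. Define the cubic

$$C=\sum_{i<i'<i''}x_ix_{i'}x_{i''}\quad\text{if }d\le3,\qquad C=\sum_{i\ne i'}x_ix_{i'}^2\quad\text{if }d\ge4,$$

and let $P_t=\frac12\sum_lq(x_l)^2-tC$. By the implicit function theorem, each $z\in\Gamma$ continues to a non-degenerate local minimizer $z(t)$ of $P_t$, with

$$\dot z_l(0)=\partial_lC(z)/q'(z_l)^2 .$$

For polynomials $Q$ of degree at most $2d$, let $A_tQ$ be the list of the values and gradients of $Q$ at all $z(t)$. We show that $A_t$ is injective for small $t\ne0$.

Suppose not. Then there are $t_r\to0$ and normalized $Q_r\to Q\ne0$ with $A_{t_r}Q_r=0$. Thus $A_0Q=0$ and

$$\dot A_0Q=\lim_r\,(A_{t_r}-A_0)Q_r/t_r=-\lim_rA_0(Q_r/t_r).$$

The range of $A_0$ is closed, so $\dot A_0Q=A_0\tilde Q$ for some $\tilde Q$ of degree at most $2d$.

Call a polynomial *reduced* if it has degree below $d$ in each variable. A reduced polynomial is determined by its values on $\Gamma$. Division by the $q(x_l)$ writes each polynomial of degree at most $2d$ uniquely as

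$$r_0+\sum_lq(x_l)\,r_l+\frac12\sum_{l,i}B_{li}\,q(x_l)q(x_i),$$

where $r_0,\dots,r_n$ are reduced, $\deg r_l\le d$ for $l\ge1$, and $B$ is a constant symmetric matrix.

Since $A_0Q=0$, the polynomial $Q$ consists of the last sum alone, with $B\ne0$. Its Hessian at $z\in\Gamma$ has entries $B_{li}q'(z_l)q'(z_i)$. The identity $\dot A_0Q=A_0\tilde Q$ therefore says that the expansion of $\tilde Q$ has $r_0=0$ and

$$r_l(z)=\sum_iB_{li}\,\partial_iC(z)/q'(z_i),\qquad z\in\Gamma .$$

Let $w$ be the polynomial of degree below $d$ that interpolates $1/q'$ at $1,\dots,d$. Its coefficient of $u^{d-1}$ is $\sum_{v=1}^dq'(v)^{-2}>0$. The polynomial $r_l$ is the remainder of $\sum_iB_{li}w(x_i)\partial_iC$ after division by the $q(x_i)$.

This division lowers the degree of each non-reduced monomial, and $\deg r_l\le d$. Hence every reduced monomial of degree $d+1$ has coefficient zero in $\sum_iB_{li}x_i^{d-1}\partial_iC$. For distinct $i,i',i''$, these coefficients include the following:

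- for $d\ge4$, the coefficient $B_{li}$ of $x_i^{d-1}x_{i'}^2$;
- for $d=3$, the coefficient $B_{li}$ of $x_i^2x_{i'}x_{i''}$;
- for $d=2$, the coefficient $B_{li}+B_{li'}+B_{li''}$ of $x_ix_{i'}x_{i''}$.

In each case $B=0$, where the last case uses $n\ge4$. This contradiction proves injectivity.

Fix a small $t\ne0$ and put $P=P_t$ and $Z=\{z(t):z\in\Gamma\}$. A non-negative polynomial of degree at most $k$ has degree at most $2d$, and its gradient vanishes at its zeros. So no non-zero such polynomial vanishes on $Z$.

By the supporting hyperplane theorem, the moment vector of $\mu_Z$ lies in the interior of the convex set of moment vectors of finitely supported probability measures. It is therefore a proper convex combination of the moment vector of $\mu_{\{0,\dots,k\}^n}$ and that of another such measure. This combination of measures is $\nu_0$. ∎

**Samples with prescribed moments.** After an affine rescaling, $Z$ and $\Sigma$ lie in the open cube. The derivative of the moments of $\nu_0$ with respect to the positions of its atoms is surjective. Indeed, a polynomial of degree at most $k$ whose gradient vanishes on $\Sigma$ is constant.

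By the implicit function theorem, we may replace the weights of $\nu_0$ by nearby rational weights and still attain every moment vector near that of $\mu_Z$ by moving the atoms slightly. So, for a suitable multiple $N$ of $|Z|$, each such vector belongs to a sample $Y$ with $N$ rows in the open cube. Let $X^\circ$ be the sample with $N$ rows that lists each point of $Z$ equally often.

**Proof of (i).** Let $\mathcal U$ be a small closed ball about $X^\circ$ on which the mean of $P$ over the rows is uniquely minimized at $X^\circ$. No sample in $\partial\mathcal U$ has the moments of $X^\circ$, so

$$\min_{\partial\mathcal U}d(\cdot,X^\circ)>0=d(X^\circ,X^\circ).$$

Choose $Y$ with moments close to those of $X^\circ$ and with a strictly smaller mean of $P$. By continuity, the minimum of $d(\cdot,Y)$ over $\mathcal U$ is attained in the interior. It is positive, because no sample in $\mathcal U$ has the same mean of $P$ as $Y$. ∎

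**Proof of (ii).** Let $m^\circ=c_1(X^\circ)$ and let $\boldsymbol\nu^{(j)}$ be the vector of all monomials of degree $j$. Write

$$P(x)=p_0+\langle p_1,x-m^\circ\rangle+\sum_{j=2}^ka_j\big\langle s_j,\boldsymbol\nu^{(j)}(x-m^\circ)\big\rangle .$$

Multiply $P$ by a positive constant so that $\max_j\|s_j\|=\|s_{j_0}\|=1$. For small $t>0$, choose $Y$ with $c_{j_0}(Y)=c_{j_0}(X^\circ)-ts_{j_0}$ and $c_j(Y)=c_j(X^\circ)$ for all other $j$. Then $\mathrm{cmd}(X^\circ)=a_{j_0}t>0$.

For a sample $X$ with rows $x_i$ and mean $m$, the Cauchy–Schwarz inequality gives

$$\mathrm{cmd}(X)\ge a_1\|m-m^\circ\|+a_{j_0}t+\frac1N\sum_i\big(P(x_i-m+m^\circ)-P(x_i^\circ)\big).$$

For $X\ne X^\circ$ near $X^\circ$, the right side exceeds $a_{j_0}t$. The argument is unaffected by repeating the rows. ∎

**Proof of (iii).** For probability measures $\mu$ and $\nu$, the *witness* is $F(x)=\int\kappa(x,y)\,d(\mu-\nu)(y)$. For every probability measure $\mu'$,

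$$\mathrm{MMD}^2(\mu',\nu)-\mathrm{MMD}^2(\mu,\nu)=2\int F\,d(\mu'-\mu)+\mathrm{MMD}^2(\mu',\mu). \tag{14}$$

We construct a uniform measure $\mu$ all of whose atoms are non-degenerate local minimizers of $F$.

Take $x_0$ as the origin and apply Lemma 3 with $k=8$. Multi-indices below satisfy $1\le|\alpha|,|\beta|\le8$. Choose signed measures $\pi_\beta$ on $\Sigma$ with total mass zero and $\int y^\alpha\,d\pi_\beta=1_{\alpha=\beta}$. Let $\mathcal B$ be a product of small disjoint closed balls about the points of $Z$ on which the Hessian of $P$ is positive definite.

For $Z'\in\mathcal B$, a vector $b=(b_\beta)$ and a scale $0<\eta\le1$, put

$$\nu=\nu_0+\sum_\beta\Big(\int y^\beta\,d(\mu_{Z'}-\mu_Z)-b_\beta\,\eta^{8-|\beta|}\Big)\pi_\beta .$$

This is a probability measure if the balls and $b$ are small, and $\int y^\beta\,d(\mu_{Z'}-\nu)=b_\beta\eta^{8-|\beta|}$.

Scale both measures by $\eta$. By Taylor's formula, their witness is

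$$F(x)=\int\kappa(x,\eta y)\,d(\mu_{Z'}-\nu)(y)=\eta^8\Big(\sum_\beta\frac{b_\beta}{\beta!}\,\partial_y^\beta\kappa(x,0)+O\big(\eta(1+\|b\|)\big)\Big).$$

The estimate holds in $C^9$ near the origin, uniformly in $Z'$, and $F$ is affine in $b$.

By the invertibility assumption, for small $\eta$ the equations

$$\partial^\alpha F(0)=t\,\eta^{16-|\alpha|}\,\partial^\alpha P(0)$$

have a unique solution $b$. It is continuous in $Z'$ and satisfies $\|b\|=O(t+\eta)$. Fix a small $t>0$. A second Taylor expansion gives, in $C^2$ on the balls,

$$\eta^{-16}\big(F(\eta x)-F(0)\big)=t\big(P(x)-P(0)\big)+O(\eta).$$

For small $\eta$, the function $x\mapsto F(\eta x)$ therefore has a unique minimizer in each ball, and this minimizer is interior and non-degenerate. Sending $Z'$ to these minimizers defines a continuous map of $\mathcal B$ into itself. Brouwer's theorem gives a fixed point.

We obtain measures $\mu=\mu_{\eta Z'}$ and $\nu$ in the open cube, with $\nu$ now denoting the scaled measure, such that all atoms of $\mu$ are non-degenerate local minimizers of $F$. By (14), these atoms form a strict local minimizer of $\mathrm{MMD}^2(\cdot,\nu)$ as a function of their positions.

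Replace the weights of $\nu$ by sufficiently close rational weights. A local minimizer then remains nearby. At its atoms the new witness has zero gradient, by stationarity, and a positive definite Hessian, by continuity.

Both measures can now be written as samples of a common size. By (14), the first is a strict local minimizer, also after any repetition of the rows. The MMD is positive because the witness is not constant. ∎

## 8. Conclusion

We determined when sub-optimal solutions of moment alignment still align the moments. With marginal moments and damped weights, all local minima are optimal up to a universal factor, gradient descent on the activations converges globally, and local search needs polynomially many steps. The published weights do not have this property. From order four and width four on, no continuous objective that matches all cross-moments has it, and from width two on, no smooth non-degenerate kernel has it.

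The constant $1/10$ in (2) was not optimized. Proposition 1 shows that it cannot be replaced by $1$, and its best value is open. We also do not know whether the factor $K$ can be replaced by $1$. Finally, the landscape of networks that are too small to move the activations independently remains to be studied.
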